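# One Learning-Rate Rule for All Concave Log Likelihoods: Oracle Inequalities for Score-Driven Filters with a Scalar Gaussian State

Claude

*Autonomous unpublished manuscript*

**Abstract**

Score-driven filters are cheap to compute, but it is unclear how much accuracy they lose against the exact Bayes filter when the information in an observation varies with the state or over time. We study a scalar Gaussian first-order autoregressive state, stationary or with a unit root, with known coefficients and correctly specified observation densities. We introduce a learning-rate rule that is the same for all densities: in essence, the rate doubles when the filter has stood still and halves when it has moved. For every sequence of finite concave log likelihoods, the resulting implicit filter has cumulative mean squared error at most a universal constant times that of the Bayes filter, at every horizon, plus a term for the initial error. If the densities depend on past observations, this holds after the updates are capped. No strong concavity, smoothness or additive-noise structure is needed. The capped explicit filter has the same guarantee for one-step forecasts, without a Lipschitz score, but cannot have it for real-time estimates. A finite-difference version extends the forecast guarantee to non-concave families with a monotone likelihood ratio, provided the densities do not depend on past observations. The constant is large and is not optimized.

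Keywords: Oracle inequality; Explicit and implicit updates; Learning rate; Nonlinear filtering

## 1 Introduction

In a parameter-driven model, the best real-time estimate of the state is its conditional mean. Outside the linear Gaussian case, computing it usually requires a whole distribution to be propagated. Score-driven filters (Creal et al., 2013; Harvey, 2013) propagate a point instead, moving it along the score by an amount set by a learning rate. The simulations of Koopman et al. (2016) suggest that little is lost by this simplification.

Donker van Heel et al. (2024) bound the long-run error of explicit score-driven (ESD) filters and of the implicit score-driven (ISD) filters developed by Lange et al. (2026). Their bounds require a strongly concave log likelihood and, for the ESD filter, a Lipschitz score. A later version relaxes the first requirement (Donker van Heel et al., 2026). They show that their bound is tight in the Gaussian local level model. For Poisson counts, where they take a particle filter as the benchmark, they find that the ESD filter breaks down under all three standard scalings of the score when the state is volatile.

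This leaves two questions. Can the learning rate be chosen so that a score-driven filter is never far behind the Bayes filter? And does the explicit filter fail because it is explicit, or because its steps are badly sized?

This article answers both, up to a universal constant, for a scalar state with known linear Gaussian dynamics and correctly specified densities. The difficulty is that the right learning rate depends on the unknown state. It may range over many orders of magnitude within one sample, and the Fisher information at the prediction need not describe the information near the truth. Our rule therefore ignores the Fisher information and watches the filter. If the filter stays inside a band for a prescribed time, the rate doubles. If it reaches the edge, the rate halves.

Theorem 1 shows that, for concave log likelihoods, this rule keeps the cumulative mean squared error (MSE) of the ISD filter within a universal factor of that of the Bayes filter, apart from an initialization term. The densities may change arbitrarily over time. When the updates are confined to the band, the densities may also depend on past observations in any way. The result covers unit roots and remains informative when every filter has unbounded error.

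Theorem 2 gives the same guarantee for the forecasts of an ESD filter confined to the band, so forecasting does not require a Lipschitz score. For densities that do not depend on past observations, it also shows that a monotone likelihood ratio can replace concavity if a finite difference replaces the score. Example 3 shows that explicit updates admit no such guarantee for real-time estimates. Corollary 1 shows that the expected learning rate, summed over time, measures the optimal forecast MSE up to constants and the initialization term.

The guarantees are uniform over models, but the constant produced by the proofs is far too large for numerical use, and we report no simulations. Unlike Donker van Heel et al. (2024), we do not treat vector states or misspecified densities.

## 2 Score-driven filters with a self-tuning learning rate

### 2.1 Problem setting

The true state follows

$$\theta_t^\dagger=\omega+\phi\,\theta_{t-1}^\dagger+\eta_t,\qquad \eta_t\sim \mathrm N(0,\sigma^2). \tag{1}$$

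The observation $y_t$ takes values in any measurable space and has density $p_t(\cdot\mid\theta_t^\dagger)$ with respect to a σ-finite measure. The information set $\mathcal F_t$ is generated by $y_1,\dots,y_t$ and an initial set $\mathcal F_0$, which may contain the path of exogenous regressors. We write $\ell_t(\theta)=\log p_t(y_t\mid\theta)$. If $\ell_t$ is concave but not differentiable, $\nabla\ell_t$ denotes its right derivative.

For a given filter, put $\mathrm{MSE}_{t|s}=\mathrm E(\theta_{t|s}-\theta_t^\dagger)^2$. The corresponding quantity for the Bayes filter $\mathrm E[\theta_t^\dagger\mid\mathcal F_s]$ is $\mathrm{MSE}^*_{t|s}$. No $\mathcal F_s$-measurable estimator does better.

### 2.2 Filter specification

All filters start from an $\mathcal F_0$-measurable $\theta_{0|0}$ and predict by $\theta_{t|t-1}=\omega+\phi\,\theta_{t-1|t-1}$. Given a learning rate $H_t$, the implicit update map is

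$$\Psi_t(a)=\operatorname*{argmax}_{\theta\in\mathbb R}\Big\{\ell_t(\theta)-\frac{(\theta-a)^2}{2H_t}\Big\}.$$

Time is divided into consecutive *spells*, each with a *level* $j\in\{0,1,\dots,J\}$. Define

$$h_j=2^j\sigma^2,\qquad r_j=\sqrt{h_j},\qquad n_j=256\cdot2^j .$$

The top level $J$ is the largest $j\ge1$ with $n_j(1-|\phi|)\le1$. We set $J=0$ if there is no such $j$, and $J=\infty$ if $|\phi|=1$.

During a level-$j$ spell that begins after date $\tau$, the learning rate is $H_t=h_j$. The *band* is $[a_t-r_j,\,a_t+r_j]$, where $a_\tau=\theta_{\tau|\tau}$ and $a_t=\omega+\phi a_{t-1}$. Its center is the path the filter would follow without new data. Let $\Pi_t$ be the projection onto the band. We consider four updates:

$$\begin{aligned}
\text{ISD:}\quad&\theta_{t|t}=\Psi_t(\theta_{t|t-1}),\\
\text{capped ISD:}\quad&\theta_{t|t}=\Pi_t\big(\Psi_t(\theta_{t|t-1})\big),\\
\text{capped ESD:}\quad&\theta_{t|t}=\Pi_t\big(\theta_{t|t-1}+H_t\nabla\ell_t(\theta_{t|t-1})\big),\\
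\text{secant:}\quad&\theta_{t|t}=\Pi_t\Big(\theta_{t|t-1}+H_t\,\frac{\ell_t(a_t+r_j)-\ell_t(a_t-r_j)}{24\,r_j}\Big).
\end{aligned}$$

The first is the unmodified update of Donker van Heel et al. (2024).

### 2.3 The learning-rate rule

The first spell has level 0.

**Levels $j\ge1$.** A spell lasts $n_j$ dates, except that the capped ISD and capped ESD filters end it as soon as they reach the edge of the band. The spell is *quiet* if $|\theta_{t|t}-a_t|<r_j$ at all $n_j$ dates. The next level is $\min\{j+1,J\}$ after a quiet spell and $j-1$ otherwise.

**Level 0.** A spell lasts one date. The capped ESD and secant filters update as above and move to level $\min\{1,J\}$. Both implicit filters use the uncapped update. They move to level $\min\{1,J\}$ if

$$\Psi_t(\theta_{t|t-1}+\sigma)-\Psi_t(\theta_{t|t-1}-\sigma)>\sigma/2, \tag{2}$$

and otherwise stay at level 0. Condition (2) fails when the observation is so precise that the update hardly depends on the prediction.

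The rate $H_t$ is $\mathcal F_{t-1}$-measurable. Each filter stores two real numbers, $\theta_{t|t}$ and $a_t$, together with the level and a counter.

### 2.4 Differences with the literature

**First**, the benchmark differs. Donker van Heel et al. (2024, 2026) and Cutler et al. (2023) bound tracking errors by curvature constants and moments of the score. We bound them by the error of the Bayes filter in the same model.

**Second**, no limit is taken. Nelson and Foster (1994) and Beutner et al. (2023) derive optimal updates as the sampling interval shrinks, and Livieri and Palmari (2026) study when such limits describe long-run risk. For additive noise with a smooth density, Goggin (1992) and Banerjee and Gurvich (2025) obtain efficiency ratios that tend to one in certain signal-to-noise regimes. Those results are sharper within their regimes, but are not uniform over densities. To our knowledge, no comparison with the Bayes filter that is uniform over concave log likelihoods has been published.

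**Third**, the rate is chosen differently. The Bellman filter (Lange, 2024) computes it from curvature, while Kushner and Yang (1995) and Lillo et al. (2026) learn it by gradient steps. Adapting a step size to the movement of the iterates goes back to Kesten (1958) and Jayant (1970), and our band resembles the zooming quantizers of Brockett and Liberzon (2000). The contribution here is the particular rule and its oracle inequality.

## 3 Illustration: Poisson counts

This section is motivation and is not used in the proofs. Let $y_t$ be Poisson with mean $\exp(\theta_t^\dagger)$. The curvature $\exp(\theta)$ is bounded neither above nor away from zero. For $\phi$ near one, linearizing around a state $\theta$ gives an MSE of about $\tfrac12(H+\sigma^2e^{-\theta}/H)$, which is smallest at $H=\sigma e^{-\theta/2}$. The right rate thus varies exponentially with the state. The approximation also fails when counts are very rare or very large, and a random walk visits both regions.

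When counts are rare and the filtered intensity is low, the filter barely moves and spells are quiet. The rate then doubles after a time proportional to its size, so it grows roughly linearly, like the Kalman variance during a run of missing data. When counts return, the filter reaches the edge of the band and the rate falls. When counts are very large, (2) fails and the implicit filters stay at $H_t=\sigma^2$.

## 4 Theory: Oracle inequalities

### 4.1 Assumptions

Let $\mathcal G_t$ be generated by $\mathcal F_t$ and $\theta_0^\dagger,\dots,\theta_t^\dagger$, and put $e_t=\theta_{t|t}-\theta_t^\dagger$.

**Assumption 1 (State and specification)** *The state follows (1) with known $\omega$, $|\phi|\le1$ and $\sigma>0$, and $\eta_t$ is independent of $\mathcal G_{t-1}$. Given $\mathcal G_{t-1}$ and $\theta_t^\dagger$, the observation $y_t$ has density $p_t(\cdot\mid\theta_t^\dagger)$. The function $p_t$ is strictly positive, jointly measurable and determined by $\mathcal F_{t-1}$. The initial error satisfies $E_0:=\mathrm E[e_0^2+e_0^4/\sigma^2]<\infty$.*

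**Assumption 2 (Shape of the likelihood)** *Either*

*(a) for all $t$ and $y$, the map $\theta\mapsto\log p_t(y\mid\theta)$ is concave, or*

*(b) for all $t$, the observation is real and $p_t(y\mid\theta')/p_t(y\mid\theta)$ is nondecreasing in $y$ whenever $\theta<\theta'$.*

**Assumption 3 (No feedback)** *The functions $p_t$ are determined by $\mathcal F_0$.*

**Example 1 (Concave log likelihoods)** Assumption 2a covers the Poisson, negative binomial, exponential, gamma, Weibull, Gaussian volatility and Student's $t$ volatility models of Koopman et al. (2016). It also covers logit and probit regressions with one drifting coefficient. An example with feedback is $y_t=\theta_t^\dagger y_{t-1}+\varepsilon_t$ with Laplace errors. The two dependence models of Koopman et al. (2016) and the Student's $t$ location model are not covered.

**Example 2 (Arbitrary monotone links)** Assumption 2b covers every natural exponential family whose parameter is a nondecreasing function of $\theta$. It also covers $y_t=m_t(\theta_t^\dagger)+\varepsilon_t$, where $m_t$ is nondecreasing and $\varepsilon_t$ has a positive log-concave density. The cubic sensor $m_t(\theta)=\theta^3$ is a special case.

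### 4.2 Main results

Below, $C$ is a universal constant. It does not depend on the densities, on $\omega$, $\phi$ or $\sigma$, or on the horizon $T$.

**Theorem 1 (Real-time estimates of implicit filters)** *Let Assumptions 1 and 2a hold, and choose the learning rate as in Section 2.3. Consider*

*1) the capped ISD filter, or*

*2) the ISD filter, with Assumption 3 imposed as well.*

*Then, for every $T\ge1$,*

$$\sum_{t=1}^T\mathrm{MSE}_{t|t}\;\le\;C\Big(E_0+\sum_{t=1}^T\mathrm{MSE}^*_{t|t}\Big). \tag{3}$$

If the initial state is known, then $E_0=0$ and the bound is purely multiplicative. In general, (3) shows that these filters have a bounded long-run average MSE whenever any filter does.

Every filter considered here, including the Bayes filter, satisfies

$$\mathrm{MSE}_{t|t-1}=\phi^2\,\mathrm{MSE}_{t-1|t-1}+\sigma^2, \tag{4}$$

so (3) carries over to forecasts. For forecasts, the implicit step can be dropped.

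**Theorem 2 (Forecasts of explicit filters)** *Let Assumption 1 hold, and choose the learning rate as in Section 2.3. Consider*

*1) the capped ESD filter under Assumption 2a, or*

*2) the secant filter under Assumptions 2b and 3.*

*Then, for every $T\ge1$,*

$$\sum_{t=1}^T\mathrm{MSE}_{t|t-1}\;\le\;C\Big(E_0+\sum_{t=1}^T\mathrm{MSE}^*_{t|t-1}\Big). \tag{5}$$

For ESD filters, the restriction to forecasts cannot be removed.

**Example 3 (ESD filters cannot satisfy (3))** Let $y_t=\theta_t^\dagger+\varepsilon_t$ with Laplace errors of scale $b$, and let $E_0=0$. The score at the prediction is $\pm1/b$ almost surely. Whatever predictable learning rate or cap is used, the explicit update therefore takes at most two values given $\mathcal G_{t-1}$. The best two-point approximation of a Gaussian variable with variance $\sigma^2$ has MSE $(1-2/\pi)\sigma^2$ (Max, 1960), so $\mathrm{MSE}_{t|t}\ge(1-2/\pi)\sigma^2$. The estimator $y_t$ shows that $\mathrm{MSE}^*_{t|t}\le2b^2$. The ratio is unbounded as $b\to0$.

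In the linear Gaussian model, the optimal implicit learning rate is the Kalman prediction variance (Donker van Heel et al., 2024, Example 1). Our rule keeps this interpretation, on average and up to constants.

**Corollary 1 (The learning rate measures the attainable error)** *In each of the four cases of Theorems 1 and 2, and for every $T\ge1$,*

$$\sum_{t=1}^T\mathrm{MSE}^*_{t|t-1}\le\sum_{t=1}^T\mathrm{MSE}_{t|t-1}\le C\Big(E_0+\sum_{t=1}^T\mathrm EH_t\Big),\qquad \sum_{t=1}^T\mathrm EH_t\le C\Big(E_0+\sum_{t=1}^T\mathrm{MSE}^*_{t|t-1}\Big).$$

The proofs rest on two observations. First, when the state is far away, a spell makes progress with high probability: either the filter moves toward the state or the band widens toward it.

Second, a quiet spell is evidence that the Bayes filter is also uncertain. The steps of the filter are multiples of slopes of the log likelihood. By concavity, these slopes bound the slopes near a true state that lies outside the band. If the filter has stood still, the true path can therefore be bent toward the band at a bounded cost in likelihood, and no estimator can reliably tell the two paths apart. This argument applies to each realization of the data, which is why feedback does no harm.

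## 5 Conclusion

For a scalar Gaussian autoregression with known, non-explosive coefficients and correctly specified finite concave log likelihoods, one learning-rate rule brings score-driven filters within a universal factor of the Bayes filter in cumulative MSE, up to an initialization term. Capped explicit updates suffice for forecasts. Implicit updates, capped if there is feedback, also achieve this for real-time estimates, where explicit updates cannot. Whether a small constant is attainable, and whether a comparable result holds for vector states or unknown dynamics, remains open.

# Appendix

## A Proof of Theorem 1

We use three standard techniques: drift inequalities at random times (e.g. Yüksel and Meyn, 2013), the cumulative-sum recursion of Page (1954), and Le Cam's two-point method (Tsybakov, 2009, Chapter 2). We also use Ville's (1939) inequality: a nonnegative supermartingale started at 1 reaches $z$ with probability at most $1/z$.

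Sections A.2 and A.3 also cover the capped ESD filter. Assumption 3 is used in this appendix only for the uncapped ISD filter.

### A.1 Preliminaries

By scaling, take $\sigma=1$. If $\phi<0$, change the sign of the state at odd dates, and also that of $y_t$ under Assumption 2b. This replaces $\phi$ by $-\phi$, preserves the assumptions and commutes with the filters. The intercept becomes $\pm\omega$, but it cancels from every difference below. Hence we take $0\le\phi\le1$. The value of $C$ may change from line to line.

Fix a spell of level $j$ covering dates $\tau+1,\dots,\tau'=\tau+\kappa$, and let $j'$ be the next level. Write $\mathrm E_\tau$ and $\Pr_\tau$ for conditioning on $\mathcal G_\tau$. With $e_t^*$ the error of the Bayes filter, the two losses over the spell are

$$A=\sum_{\tau<t\le\tau'}e_t^2,\qquad B=\sum_{\tau<t\le\tau'}(e_t^*)^2 .$$

Define

$$x=|e_\tau|,\qquad \rho_j=3(r_j-1),\qquad d=(x-\rho_j)_+,\qquad d'=(|e_{\tau'}|-\rho_{j'})_+,\qquad W(z)=z^2+z^4 .$$

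Then $\rho_0=0$ and, because $r_{j+1}=\sqrt2\,r_j$,

$$\rho_{j+1}\ge\rho_j+1.2\,r_j\quad(j\ge0),\qquad \rho_{j-1}\ge\rho_j-0.9\,r_j\quad(j\ge1). \tag{6}$$

**Lemma 1** *Let $r\ge1$. Suppose $0\le d'\le\max\{|d+Z|,Y\}$, where $\mathrm E_\tau Z\le-r/20$ and $\mathrm E_\tau[Z^4+Y^4]\le C_0r^4$. Then $\mathrm E_\tau W(d')\le W(d)-rd^3/10$ whenever $d/r$ exceeds a constant depending only on $C_0$.*

*Proof.* We have $W(d')\le W(d+Z)+W(Y)$. For $d\ge r$, expanding the powers gives $\mathrm E_\tau W(d')\le W(d)-rd^3/5+C'r^2d^2$, where $C'$ depends only on $C_0$. ∎

In the rest of Section A.1 and in Sections A.2 and A.3, let $j\ge1$. Abbreviate $r=r_j$, $h=r^2=2^j$ and $n=256h$. Since $n(1-\phi)\le1$, we have $\phi^k\ge1-k/n$ and $\phi^n\ge1/3$. Measure the filter and the state from the center of the band:

$$u_k=\theta_{\tau+k|\tau+k}-a_{\tau+k},\qquad X_k=\theta^\dagger_{\tau+k}-a_{\tau+k}=\phi^k(M_k-e_\tau),\qquad M_k=\sum_{l=1}^k\phi^{-l}\eta_{\tau+l}.$$

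Thus $u_0=0$ and $e_{\tau+k}=u_k-X_k$. We extend $a_{\tau+k}$, $X_k$ and $M_k$ to all $k\le n$ if the spell ends early. Doob's inequality gives $\mathrm E_\tau\bar M^4\le Cr^4$ for $\bar M=\max_{k\le n}|M_k|$.

Put $L_k(z)=\ell_{\tau+k}(a_{\tau+k}+z)$. For $b>X_k$, define the chord slope

$$S_k(b)=\frac{L_k(b)-L_k(X_k)}{b-X_k}.$$

By concavity, every supergradient of $L_k$ at a point $z\ge b$ is at most $S_k(b)$. Moreover,

$$\mathrm E\big[e^{\lambda S_k(b)}\mid\mathcal G_{\tau+k-1},X_k\big]\le1\qquad\text{for }0\le\lambda\le b-X_k. \tag{7}$$

Indeed, the left side is $\int p^\alpha q^{1-\alpha}$ for two densities $p,q$ and $\alpha=\lambda/(b-X_k)$, so Hölder's inequality applies. Under Assumption 3, the observations in the spell are independent given $\mathcal G_\tau$ and the state path, and (7) also holds under that conditioning.

Let $\nu$ be the first $k\le n$ with $|u_k|\ge r$, and put $\nu=n+1$ for a quiet spell. For all three updates,

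$$u_k=\phi u_{k-1}+hg_k\qquad(1\le k<\nu), \tag{8}$$

where $g_k$ is a supergradient of $L_k$ at a point of $(-r,r)$. If $\nu\le n$ and $u_\nu\ge r$, then $r\le\phi u_{\nu-1}+hg_\nu$, where $g_\nu$ is a supergradient at a point above $-r$.

**Lemma 2** *Suppose $u_k\le\max\{b_k,\phi u_{k-1}+R_k\}$ for $1\le k\le n$. Suppose that, given $\mathcal G_\tau$ and the state path, the $R_k$ are independent and $\mathrm Ee^{\lambda R_k}\le1$ for $0\le\lambda\le1/\mu$. Then there are variables $\Gamma_k\ge0$, each with conditional tail $\Pr(\Gamma_k\ge z)\le e^{-z/\mu}$, such that*

$$u_k\le\max\Big\{\phi^{k-i}u_i,\ \max_{i<m\le k}\phi^{k-m}b_m\Big\}+\Gamma_k\qquad\text{for all }0\le i\le k\le n.$$

*Proof.* Iterate the hypothesis and take $\Gamma_k=\max_{0\le m\le k}\sum_{m<l\le k}\phi^{k-l}R_l$. For fixed $k$, the exponential of $1/\mu$ times this sum is a supermartingale as $m$ decreases. Ville's inequality gives the tail bound. ∎

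For the uncapped ISD filter, $(u_k-\phi u_{k-1})/h$ is a supergradient of $L_k$ at $u_k$. Hence Lemma 2 applies to any $b_k>X_k$ determined by $\mathcal G_\tau$ and the state path, with $R_k=hS_k(b_k)$ and any $\mu\ge h/\min_k(b_k-X_k)$.

### A.2 Progress during a spell

**Lemma 3** *There are universal constants $\gamma_1>0$ and $C_1$ such that, for $j\ge1$,*

$$\mathrm E_\tau[W(d')+\gamma_1A]\le W(d)+C_1r^4-\gamma_1rx^3 .$$

*Proof.* **Step 1: a crude bound.** We claim that, for $k\le\kappa$,

$$\pm e_{\tau+k}\le(\pm e_\tau)_++Y_k,\qquad Y_k=r+2\bar M+\Gamma_k^++\Gamma_k^-, \tag{9}$$

where $\Gamma_k^\pm\ge0$ and $\mathrm E_\tau Y_k^4\le Cr^4$. For filters confined to the band, $|u_k|\le r$ gives (9) with $\Gamma_k^\pm=0$. For the uncapped filter, apply Lemma 2 with $b_k=X_k+r$, $\mu=r$ and $i=0$, and use

$$-X_k\le(e_\tau)_++\bar M,\qquad \phi^{k-m}b_m-X_k=\phi^{k-m}r+\phi^k(M_m-M_k)\le r+2\bar M .$$

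The other sign is symmetric. It follows that

$$\mathrm E_\tau A\le Cr^2(x^2+r^2),\qquad \mathrm E_\tau W(d')\le C(x^4+r^4). \tag{10}$$

For any fixed $K_1$, this proves the lemma on $\{x\le K_1r\}$, with $C_1$ depending on $K_1$. By symmetry, it remains to treat $e_\tau=x>K_1r$, where $K_1\ge12$ is a large universal constant.

**Step 2: exits on the wrong side are rare.** On the event $G=\{\bar M\le x/2\}$, we have $X_k\le-x/6\le-r-x/12$ for all $k\le n$. Let $F=G\cap\{\nu\le n,\ u_\nu\ge r\}$. On $F$, relation (8) and the sentence after it give

$$\sum_{l\le\nu}\phi^{-l}S_l(-r)\ge\sum_{l\le\nu}\phi^{-l}g_l\ge r/h=1/r .$$

By (7) and $\phi^{-l}\le3$, the process

$$\exp\Big(\frac{x}{36}\sum_{l\le k:\ X_l\le-r-x/12}\phi^{-l}S_l(-r)\Big)$$

is a supermartingale. Therefore $\Pr_\tau(F)\le e^{-x/(36r)}$.

**Step 3: every other outcome makes progress.** For the capped filters, put $\Gamma=0$. For the uncapped filter, apply Lemma 2 on $G$ with $b_k=-r$ and $\mu=12r^2/x$, and put $\Gamma=\Gamma_n1_G$. On $G$, taking $i=0$ gives $u_n\le\Gamma$. If the first exit is downward, taking $i=\nu$ gives $u_n\le-\phi^nr+\Gamma$.

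We claim that, on $G$,

$$e_{\tau'}-\rho_{j'}\le d+Z,\qquad Z=-M_\kappa-r/10+2r1_F+\Gamma. \tag{11}$$

Here $d=x-\rho_j\ge3x/4$ and $e_{\tau'}=u_\kappa+\phi^\kappa(x-M_\kappa)$, with $x-M_\kappa\ge x/2\ge r$. Using (6), there are four cases.

- *Quiet spell with $j<J$.* Then $e_{\tau'}\le x-M_\kappa+r$ and $\rho_{j'}\ge\rho_j+1.2r$.
- *Quiet spell with $j=J$.* Then $n(1-\phi)>1/2$, so $\phi^n\le2/3$. Hence $e_{\tau'}\le x-M_\kappa+r-x/6\le x-M_\kappa-r$, while $\rho_{j'}=\rho_j$.
- *First exit downward.* For capped filters $u_\kappa=-r$, and for the uncapped filter $e_{\tau'}\le\phi^n(x-M_n-r)+\Gamma$. In both cases $e_{\tau'}\le x-M_\kappa-r+\Gamma$, while $\rho_{j'}\ge\rho_j-0.9r$.
- *First exit upward.* Then $F$ occurs, $e_{\tau'}\le x-M_\kappa+r+\Gamma$ and $\rho_{j'}\ge\rho_j-0.9r$.

This proves (11). By (9), $-e_{\tau'}\le Y_\kappa$ always, and $|e_{\tau'}|\le2\bar M+Y_\kappa\le2Y_\kappa$ off $G$. Thus $d'\le\max\{|d+Z|,2Y_\kappa\}$.

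Optional stopping gives $\mathrm E_\tau M_\kappa=0$. For large $K_1$, therefore,

$$\mathrm E_\tau Z\le-r/10+2re^{-x/(36r)}+12r^2/x\le-r/20 .$$

The fourth moments of $Z$ and $Y_\kappa$ are at most $Cr^4$, with $C$ independent of $K_1$. For large $K_1$, Lemma 1 gives $\mathrm E_\tau W(d')\le W(d)-r(3x/4)^3/10$. By (10), $\mathrm E_\tau A\le Crx^3$. A small enough $\gamma_1$ completes the proof. ∎

### A.3 Quiet spells are costly for the Bayes filter

**Lemma 4** *For $j\ge1$, $\Pr_\tau(\text{quiet})\le\frac1{10}+Cr^{-4}\,\mathrm E_\tau B$.*

*Proof.* **Step 1: the state leaves the band.** Let $\kappa_0$ be the first $k\ge0$ with $|X_k|\ge5r$. Given the past up to $k$, the variable $X_{k+25h}$ is Gaussian with standard deviation at least $5r\phi^{25h}\ge4.5r$. It thus lies in $(-5r,5r)$ with probability at most $0.74$. Hence

$$\Pr\nolimits_\tau(\kappa_0>250h)\le0.74^{10}<0.05. \tag{12}$$

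Now condition on $\mathcal G_{\tau+\kappa_0}$, on the event that $\kappa_0\le250h$ and $\kappa_0<\nu$. Count time from $\kappa_0$, so that $|u_0|<r$ and, by symmetry, $X_0\ge5r$. Then $X_l=\phi^l(X_0+M_l')$, where $M'$ has independent centered Gaussian increments and $\operatorname{Var}M'_h\le1.01h$. Ville's inequality for its exponential martingale gives

$$\Pr\big(\min_{l\le h}X_l<2r\big)\le\Pr\big(\min_{l\le h}M_l'<-2.9r\big)\le e^{-2.9^2/2.02}<0.02. \tag{13}$$

**Step 2: bending the path.** Put $\delta_l=rl/h$ and $\Delta_l=\delta_l-\phi\delta_{l-1}$. For $1\le l\le h$, both $|\Delta_l|$ and $|\delta_{l-1}-\phi\delta_l|$ are at most $r/h+r/n$. In particular, $\sum_{l\le h}\Delta_l^2\le1.01$.

Fix an integer $i\in(h/2,h]$. Let $f(X,y)$ be the conditional joint density of the next $i$ states and observations. Define

$$U_i=\{|u_l|<r\text{ for all }l\le i\},\qquad \Omega_i=U_i\cap\Big\{\min_{l\le i}X_l\ge2r,\ \sum_{l\le i}\Delta_l\eta_l\ge-3\Big\}.$$

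The event $U_i$ depends only on the observations. By (13) and a Gaussian tail bound, $\Pr(\Omega_i)\ge\Pr(\text{quiet})-0.04$.

The path $X-\delta$ has innovations $\eta_l-\Delta_l$. For fixed $y$, the functions $L_l$ do not depend on the path, even under feedback. Hence

$$\log\frac{f(X-\delta,y)}{f(X,y)}=\sum_{l\le i}\Big(\Delta_l\eta_l-\frac{\Delta_l^2}2\Big)-\sum_{l\le i}\big(L_l(X_l)-L_l(X_l-\delta_l)\big).$$

On $\Omega_i$ the first sum is at least $-3.51$. Also $X_l-\delta_l\ge r$, so concavity gives $L_l(X_l)-L_l(X_l-\delta_l)\le\delta_lg_l$. By (8) and summation by parts,

$$h\sum_{l=1}^i\delta_lg_l=\delta_iu_i+\sum_{l=1}^{i}(\delta_{l-1}-\phi\delta_l)u_{l-1}\le r^2+h\Big(\frac rh+\frac rn\Big)r\le2.01\,h .$$

Therefore $f(X-\delta,y)\ge e^{-6}f(X,y)$ on $\Omega_i$.

**Step 3: the two-point bound.** Let $m(y)$ be the Bayes estimate of $X_i$. Write its squared error on $U_i$ as an integral, once directly and once after translating $X$ by $\delta$. Adding the two expressions gives

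$$\begin{aligned}
2\,\mathrm E[(m-X_i)^21_{U_i}]&=\int1_{U_i}\big[(m-X_i)^2f(X,y)+(m-X_i+\delta_i)^2f(X-\delta,y)\big]\\
&\ge e^{-6}\,\frac{\delta_i^2}{2}\,\Pr(\Omega_i).
\end{aligned}$$

On $U_i$, the date $i$ belongs to the spell. There are $h/2$ values of $i$, each with $\delta_i\ge r/2$. Under the present conditioning, therefore,

$$\mathrm EB\ge\frac{e^{-6}r^4}{32}\big(\Pr(\text{quiet})-0.04\big).$$

If $\nu\le\kappa_0\le250h$, the spell is not quiet. Averaging and using (12) proves the lemma with $C=32e^6$. ∎

### A.4 Level 0 for the implicit filters

Drop the date $\tau+1$ from the notation. Let $a_0=\omega+\phi\theta_\tau^\dagger$, so that the new state is $\theta^\dagger=a_0+\eta$ and the prediction is $a=a_0+\phi e_\tau$. Given $\mathcal G_\tau$ and the new observation, $\theta^\dagger$ has density $\pi\propto e^{-U}$, where

$$U(\theta)=-\ell(\theta)+(\theta-a_0)^2/2 .$$

Its mode is $z=\Psi(a_0)$. Let $s^2$ be its variance. Because $U(\theta)-\theta^2/2$ is convex, $s\le1$ (Brascamp and Lieb, 1976). The Bayes filter conditions on less information, so $\mathrm E_\tau s^2\le\mathrm E_\tau B$. Recall also that the proximal map $\Psi$ is nondecreasing and 1-Lipschitz (Moreau, 1965).

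**Lemma 5** *For every $\beta>0$ there are $\gamma_2>0$ and $C_2$, depending only on $\beta$, such that for $j=0$,*

$$\mathrm E_\tau\big[W(d')+\gamma_2A+3\beta1\{j'=1\}\big]\le W(d)+C_2\,\mathrm E_\tau s^2 .$$

*Proof.* **Step 1: the shape of the posterior.** A density with variance $s^2$ has maximum at least $1/(\sqrt{12}\,s)$. By unimodality, $\pi(z\pm10s)\le1/(10s)$. Hence $U(z\pm10s)-U(z)\ge\log(10/\sqrt{12})>1$.

This has two consequences. First, by convexity, moving a further $10s$ away from $z$ always lowers $\pi$ by a factor of at least $e$. So $\pi(|\theta^\dagger-z|>10sk)\le e^{-k}$ for integers $k\ge0$. With $\xi=10s+|\theta^\dagger-z|$, we obtain

$$\mathrm E_\tau W(\xi)\le C\,\mathrm E_\tau s^2\le C. \tag{14}$$

Second, at a point $\theta>z+10s$, every subgradient of $U$ is at least $1/(10s)+(\theta-z-10s)$, and symmetrically on the left. Since $\Psi(a_0+v)$ minimizes $U(\theta)-v\theta$,

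$$|\Psi(a_0+v)-z|\le10s+\big(|v|-1/(10s)\big)_+\qquad\text{for all }v. \tag{15}$$

In particular,

$$|e_{\tau+1}|\le(\phi x-1/10)_++\xi. \tag{16}$$

**Step 2: large errors when $J\ge1$.** Here $\phi\ge511/512$. By symmetry, let $e_\tau=x>K_2$, where $K_2\ge5$ will depend on $\beta$. Put $w=(\Psi(a-1)-(a-1))_+$.

If $j'=0$, then (2) fails, so $\Psi(a)\le\Psi(a-1)+1/2\le a+w-1/2$. If $j'=1$, then $\Psi(a)\le a+w$ and $\rho_1>1/2$. In both cases $e_{\tau+1}-\rho_{j'}\le x+Z$, where $Z=w-\eta-1/2$. Also $\Psi(a)\ge z$, so $-e_{\tau+1}\le\xi$. Hence $d'\le\max\{|x+Z|,\xi\}$.

The map $v\mapsto\Psi(v)-v$ is nonincreasing and $a-1\ge a_0$. So $w\le|z-a_0|\le|\eta|+\xi$, which has a bounded fourth moment.

If $w>1/8$, then $\ell$ has the supergradient $w$ at a point above $a-1$. If also $\eta\le x/4$, then $a-1-\theta^\dagger\ge x/2$, and concavity gives $\ell(a-1)-\ell(\theta^\dagger)\ge x/16$. A likelihood ratio has mean one, so

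$$\Pr\nolimits_\tau(w>1/8)\le\Pr(\eta>x/4)+e^{-x/16}.$$

By the Cauchy–Schwarz inequality, $\mathrm E_\tau w\le1/4$ for large $K_2$. Lemma 1 with $r=1$ then gives $\mathrm E_\tau W(d')\le W(x)-x^3/10$. By (16), $\mathrm E_\tau A\le Cx^2$. For large $K_2$, the claim follows for every $\gamma_2\le1$.

**Step 3: the remaining cases.** Now $x\le K_2$ or $J=0$, and in the latter case $\phi<511/512$. With $\gamma_2=\min\{1/512,\,1/(10K_2)\}$, inequality (16) gives $|e_{\tau+1}|\le(1-\gamma_2)x+\xi$. By convexity of $W$,

$$W(e_{\tau+1})\le(1-\gamma_2)W(x)+\gamma_2W(\xi/\gamma_2).$$

Consequently,

$$W(d')+\gamma_2A\le(1+\gamma_2)W(e_{\tau+1})\le W(x)+2\gamma_2^{-3}W(\xi),$$

and (14) bounds the expectation of the last term.

If $J=0$, then $j'=0$. Otherwise $x\le K_2$. If $s\le1/(10(K_2+4))$, then (15) places both $\Psi(a+1)$ and $\Psi(a-1)$ within $1/4$ of $z$, so (2) fails. Markov's inequality gives $\Pr_\tau(j'=1)\le100(K_2+4)^2\,\mathrm E_\tau s^2$. ∎

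### A.5 Summing over spells

Fix $T$ and put $\beta=3(C_1+1)$. Take $\gamma_2$ from Lemma 5 and let $\gamma=\min\{\gamma_1,\gamma_2\}$. For a spell with $\tau<T$, define

$$V=W(d)+\beta(4^j-1),\qquad V'=\big[W(d')+\beta(4^{j'}-1)\big]1\{\tau'\le T\}.$$

Let $B_T$ be the part of $B$ that comes from dates $t\le T$. We claim that

$$\mathrm E_\tau\big[V'+\gamma A+4^j1\{j\ge1\}\big]\le V+C\,\mathrm E_\tau B_T. \tag{17}$$

For $j=0$ this follows from Lemma 5. For $j\ge1$, let $Q$ be the event that the spell is quiet and $\tau+n\le T$. Either $\tau+n>T$ and $Q$ is empty, or $B_T=B$. Since $r^4=4^j$, Lemma 4 gives $\Pr_\tau(Q)\le1/10+C4^{-j}\mathrm E_\tau B_T$. Off $Q$, either $j'=j-1$ or $\tau'>T$. Hence

$$\mathrm E_\tau\big[(4^{j'}-1)1\{\tau'\le T\}\big]\le4^j\Big(\frac14+\frac{15}4\Pr\nolimits_\tau(Q)\Big)-1\le(4^j-1)-\frac38\,4^j+C\,\mathrm E_\tau B_T .$$

Multiply by $\beta$ and add Lemma 3. Since $3\beta/8\ge C_1+1$, we obtain (17).

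At most $T$ spells have $\tau<T$, and they cover the dates $1,\dots,T$ without overlap. The first has $\mathrm EV=E_0$. By induction, all expectations in (17) are finite. Summing over these spells, the terms in $V$ telescope:

$$\gamma\sum_{t=1}^T\mathrm{MSE}_{t|t}+\mathrm E\sum_{\text{spells}:\ \tau<T,\ j\ge1}4^j\;\le\;E_0+C\sum_{t=1}^T\mathrm{MSE}^*_{t|t}. \tag{18}$$

This proves Theorem 1. ∎

## B Proof of Theorem 2

### B.1 Level 0 and the capped ESD filter

For both filters in Theorem 2, a level-0 spell satisfies

$$\mathrm E_\tau[W(d')+A/512]\le W(d)+C. \tag{19}$$

To see this, take $e_\tau=x$ by symmetry, so that $|e_{\tau+1}|\le|\phi x-\eta|+1$. If $J=0$, then $\phi<511/512$, and the convexity argument in Step 3 of Lemma 5 applies with $\xi=|\eta|+1$. If $J\ge1$, then $\rho_{j'}\ge1.2$, so $d'\le\max\{|x-\eta-0.2|,|\eta|\}$. Lemma 1 gives (19) for large $x$, and it is immediate for bounded $x$.

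Hence (17) holds at level 0 with an extra universal constant on the right. For the capped ESD filter, Lemmas 3 and 4 give (17) at the other levels. Thus (18) holds with $CT$ added to its right side. Apply this at horizon $T-1$ and use (4) for both the filter and the Bayes filter. Since $T\le\sum_{t\le T}\mathrm{MSE}^*_{t|t-1}$, we obtain (5). This proves part 1.

### B.2 The secant filter

By Section B.1, it suffices to prove (17) for $j\ge1$. Put $D_k=L_k(r)-L_k(-r)$, so that $u_k$ is the projection of $\phi u_{k-1}+rD_k/24$ onto $[-r,r]$. Write $q_z=p_{\tau+k}(\cdot\mid a_{\tau+k}+z)$, and define

$$\alpha_k(z,z')=\int\sqrt{q_zq_{z'}},\qquad \alpha_k=\alpha_k(-r,r).$$

By Assumption 3, these numbers are $\mathcal G_\tau$-measurable.

Under a monotone likelihood ratio, the mean of a nondecreasing function of $y$ is nondecreasing in the parameter (Lehmann and Romano, 2005, Lemma 3.4.2). Since $D_k$ is nondecreasing in $y$, conditioning on the state path gives

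$$\mathrm Ee^{\lambda D_k}\le1\ \text{ if }X_k\le-r\text{ and }0\le\lambda\le1,\qquad \mathrm Ee^{-D_k/2}\le\alpha_k\ \text{ if }X_k\ge r. \tag{20}$$

For $z\le z'\le z''$, the functions $\sqrt{q_z/q_{z'}}$ and $\sqrt{q_{z''}/q_{z'}}$ are monotone in opposite directions, so their covariance under $q_{z'}$ is nonpositive. That is, $\alpha_k(z,z'')\le\alpha_k(z,z')\,\alpha_k(z',z'')$. Each factor is at most one, so

$$\alpha_k(z,z')\ge\alpha_k\qquad\text{for }z,z'\in[-r,r]. \tag{21}$$

**Lemma 3 remains valid.** Step 1 is unchanged. In Step 2, the event $F$ forces $\sum_{l\le\nu}\phi^{-l}D_l\ge24$. By (20) with $\lambda=\phi^{-l}/3$ and Ville's inequality, $\Pr_\tau(F)\le e^{-8}$. In Step 3, argue as for the uncapped filter, applying Lemma 2 on $G$ with $b_k=-r$, $R_k=rD_k/24$ and $\mu=r/24$. Then $\mathrm E_\tau Z\le(-1/10+2e^{-8}+1/24)r\le-r/20$, as required.

Take $C_1$ and $\gamma_1$ from this version of Lemma 3, and $\beta=3(C_1+1)$ as before. Choose a universal $K_3$ with $\gamma_1K_3^3\ge C_1+3\beta+1$. If $x>K_3r$, Lemma 3 alone gives (17), because $4^{j'}-4^j\le3r^4$. For $x\le K_3r$, it suffices to establish the conclusion of Lemma 4. There are two cases.

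**Case 1: $\prod_k\alpha_k\le e^{-30}$ over every $h$ consecutive dates of the spell.** Consider the $h$ dates after $\kappa_0$, as in Lemma 4, with $X_{\kappa_0}\ge5r$ by symmetry. If the spell is quiet, then over these dates

$$\sum D_k=\frac{24}r\sum(u_k-\phi u_{k-1})\le24\,(2+1/256)<50 .$$

Given a state path that stays above $2r$ on these dates, (20) and Markov's inequality bound the probability of $\sum D_k<50$ by $e^{25-30}<0.01$. With (12) and (13), this gives $\Pr_\tau(\text{quiet})\le1/10$.

**Case 2: $\prod_k\alpha_k>e^{-30}$ over some dates $k_0+1,\dots,k_0+h$ of the spell.** Take the first such $k_0$ and put $k_1=k_0+h/2$. The variable $X_{k_1}$ is Gaussian, with mean at most $K_3r$ in absolute value and variance between $h/18$ and $256h$. Write $X_{k_1+l}=\phi^l(X_{k_1}+M'_l)$. For $l\le h/2$, the process $M'$ is independent of $X_{k_1}$ and has the law of a Brownian motion sampled at times not exceeding $r^2$.

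Fix an integer $i\in(h/4,h/2]$. The event

$$\Omega=\Big\{0.4r\le X_{k_1}\le0.6r,\ \max_{l\le i}|M_l'|\le0.4r\Big\}$$

has probability at least a universal $c>0$. On it, $X_{k_1+l}\in[0,r]$ for all $l\le i$.

Let $f(X,y)$ be the joint density, given $\mathcal G_\tau$, of the first $k_1+i$ states and observations of the spell. Let $\tilde f(X,y)$ be $f$ evaluated after lowering each $X_{k_1+l}$ by $\delta_l=rl/h$. Integrate out the observations and use (21). With $\Delta_l$ as in Lemma 4,

$$\int\sqrt{f\tilde f}\;\ge\;e^{-30}\,\mathrm E_\tau\Big[1_\Omega\exp\Big(\frac12\sum_{l\le i}\Delta_l\eta_{\tau+k_1+l}-\frac14\sum_{l\le i}\Delta_l^2\Big)\Big]\;\ge\;e^{-31}c .$$

The last step uses $\cosh\ge1$ and the invariance of $\Omega$ under changing the sign of all innovations after $k_1$.

Le Cam's inequality states that $\int\min\{f,\tilde f\}\ge\frac12\big(\int\sqrt{f\tilde f}\big)^2$ (Tsybakov, 2009, Lemma 2.3). Adding the two expressions for the Bayes error, as in Step 3 of Lemma 4, gives

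$$2\,\mathrm E_\tau(e^*_{\tau+k_1+i})^2\ge\frac{\delta_i^2}2\int\min\{f,\tilde f\}\ge c'r^2$$

for a universal $c'>0$. There are at least $h/4$ values of $i$. All these dates belong to the spell, because the secant filter never ends a spell early. Hence $\mathrm E_\tau B\ge c'r^4/8$, and $\Pr_\tau(\text{quiet})\le1\le Cr^{-4}\mathrm E_\tau B$.

Section A.5 now gives (17), which proves part 2. ∎

## C Proof of Corollary 1

A spell of level $j\ge1$ contributes at most $256\cdot4^j$ to $\sum_tH_t$, and a spell of level 0 contributes 1. In all four cases, (18) holds with $CT$ added to its right side. The upper bound on $\sum_t\mathrm EH_t$ follows, because $\mathrm{MSE}^*_{t|t-1}\ge\max\{1,\mathrm{MSE}^*_{t|t}\}$.

For the other direction, let $N_j$ be the number of level-$j$ spells with $\tau<T$. Sum Lemma 3 over spells, together with Lemma 5 (using $s\le1$) or (19). This gives

$$\sum_{t=1}^T\mathrm{MSE}_{t|t}\le C\Big(E_0+\mathrm E\sum_{j\ge0}4^jN_j\Big).$$

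For $j\ge1$, let $Q_j$ count the quiet level-$j$ spells completed by date $T$, and put $Q_0=N_0$. Level $j\ge1$ is entered from below at most $Q_{j-1}$ times. Each other entry is either a return from level $j+1$ or a repetition at level $J$, and is matched by a distinct earlier quiet spell of level $j$. Thus $N_j\le Q_{j-1}+Q_j$, and

$$\sum_{j\ge0}4^jN_j\le5\sum_{j\ge0}4^jQ_j\le5\sum_{t=1}^TH_t .$$

Relation (4) and $H_t\ge1$ now give $\sum_t\mathrm{MSE}_{t|t-1}\le C(E_0+\sum_t\mathrm EH_t)$. The remaining inequality is the optimality of the Bayes filter. ∎
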